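# Riccati equations in parabolic boundary control: classification of solutions and the exact uniqueness class for the heat equation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Dynamic programming replaces an optimal control problem by a Cauchy problem. Take a system $y'=Ay+Bu$ in a Hilbert space $H$, with cost

$$\int_s^T\big(\langle My,y\rangle+\|u\|^2\big)\,dt+\langle Gy(T),y(T)\rangle ,\tag{1.1}$$

where $M$ and $G$ are bounded and nonnegative. The corresponding Cauchy problem is the Riccati equation

$$P'+A^*P+PA+M-PBB^*P=0\quad\text{in }[0,T[,\qquad P(T)=G.\tag{1.2}$$

In order to compute a feedback from (1.2), or to identify through it the limit of approximating problems, one needs the following property:

"*A nonnegative solution of the equation which tends to $G$ as $t\to T$ is the optimal cost operator.*"

Under Dirichlet boundary control the map $L_T$ from controls to final states is unbounded, and this property becomes delicate. We recall the classical result of Lasiecka and Triggiani ([11]; [12], Chapter 1).

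**Theorem 1.1** *Let $A$ generate an analytic semigroup, and let $(\lambda_0-A)^{-\gamma}B$ be bounded for some $\gamma<1$. If $G^{1/2}L_T$ is closable, then the optimal cost operator solves (1.2), tends strongly to $G$, and satisfies*

$$\|(\lambda_0-A^*)^\sigma P(t)\|\le C_\sigma(T-t)^{-\sigma},\qquad 0\le\sigma<1.\tag{1.3}$$

*If moreover $G$ maps $H$ into $D((\lambda_0-A^*)^\beta)$ with $\beta>2\gamma-1$, the solution is unique in a natural weighted class.*

See [8] for the direct method, [4] for nonautonomous systems, and [3] for uniqueness in composite systems when $G=0$. The smoothing assumption excludes $G=I$ in Dirichlet control. Acquistapace and Bartaloni [1] obtain a uniqueness theorem for general closable data, within a class of solutions defined in their paper. The final datum is also a restriction in the work of Acquistapace and Briani [2]. They approximate a mixed boundary control problem by Robin problems, and admit a final cost only if it is regular enough ([2], Remark 4.7).

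Here we determine exactly how fast the final datum must be attained for the above property to hold, in the case of the heat equation

$$\begin{cases}\partial_ty=\Delta y&\text{in }]s,T[\times\Omega\\ y=u&\text{in }]s,T[\times\partial\Omega .\end{cases}\tag{1.4}$$

The domain $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and smooth, and the controls are square integrable. We take $G=I$ or, more generally, a coercive $G$ which maps $D(A)=H^2\cap H_0^1$ onto itself.

A *modulus* is a nondecreasing function $\omega$ with $\omega(0^+)=0$ and $\omega(\tau)\ge\tau$. Let $\mathcal S_\omega$ be the set of nonnegative solutions which tend strongly to $G$ and satisfy

$$\langle P(T-\tau)x,x\rangle=\langle Gx,x\rangle+O(\omega(\tau))\qquad\forall x\in D(A).\tag{1.5}$$

Our main result (Theorem 6.2) is that **$\mathcal S_\omega$ consists of the optimal cost operator alone if and only if**

$$\int_0\sqrt{\frac{\log(1/\tau)}{\tau}}\;\frac{d\tau}{\omega(\tau)}=+\infty .\tag{1.6}$$

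For instance, $\omega(\tau)=\tau^{1/2}\log^b(1/\tau)$ gives uniqueness exactly when $b\le3/2$. The criterion plays the role that Täcklind's condition [16] has for the heat equation itself.

If the integral converges, $\mathcal S_\omega$ is *dense* among all nonnegative solutions lying below the optimal cost operator. Thus solutions with datum $I$ approximate, in operator norm on compact subsets of $[0,T[$, even the solution with datum $0$. All of them satisfy (1.3). We do not compare our classes with that of [1]. It follows, however, that a uniqueness class for $G=I$ must require more than nonnegativity, strong convergence to the datum and (1.3).

The proof rests on a classification of all nonnegative solutions, valid for autonomous analytic systems with $\|e^{tA}B\|\le Ct^{-\gamma}$, $\gamma<1$. With no condition at $t=T$, the solutions correspond bijectively to the closed quadratic forms, subject to a finite cost condition, on the space of final states (Theorem 3.4). This space can contain states outside $H$, and the operator $G$ does not prescribe their cost.

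The paper is organized as follows. Sections 2 and 3 contain the classification. In Section 4 we describe the solutions with a given datum, show that the closability in Theorem 1.1 is necessary, and prove the density theorem. Section 5 gives the uniqueness criterion for self-adjoint $A$. In Section 6 we prove that it is exact for (1.4), and we discuss the mixed problem of [2], for which exactness is not claimed. In Section 7 we compute the Γ-limit of the Robin approximations of (1.4) for an arbitrary bounded $G\ge0$.

We end with some notation. $\Sigma^+(H)$ is the set of bounded, self-adjoint, nonnegative operators. The symbol $\|\cdot\|$ denotes the norm of $H$, of $U$, of the related $L^2$ spaces, or an operator norm. We write $\int_0$ for an integral over a small right neighbourhood of $0$, and $C,c$ for positive constants which may change.

## 2 The control problem

The following assumptions hold throughout.

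**(H1)** $H$ and $U$ are separable complex Hilbert spaces, $A$ generates an analytic semigroup in $H$, and $M\in\Sigma^+(H)$.

**(H2)** $B\in\mathcal L(U,H_{-1})$, where $H_{-1}=[D(A^*)]^*$, and for some $\gamma\in[0,1[$ we have $\|e^{tA}B\|_{\mathcal L(U,H)}\le Ct^{-\gamma}$ on bounded intervals.

Set $\Lambda=\lambda_0-A^*$, with $\lambda_0$ larger than the growth bound, and fix $\vartheta\in\,]\gamma,1[$. By the integral formula for $\Lambda^{-\vartheta}$, the operator $B^*$ extends continuously to $D(\Lambda^\vartheta)$.

For $0\le s<T$, let $\mathcal T_s$ be the Hilbert space of pairs $(y,u)\in L^2(s,T;H)\times L^2(s,T;U)$ such that $y'=Ay+Bu$ in $H_{-1}$. For such a pair $y\in C([s,T];H_{-1})$, and

$$y(t)=e^{(t-s)A}y(s)+\int_s^te^{(t-r)A}Bu(r)\,dr.\tag{2.1}$$

Conversely, $y(s)=x\in H$ and $u\in L^2(s,T;U)$ determine an element of $\mathcal T_s$, whose state we denote by $y(\cdot;s,x,u)$. By Young's inequality,

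$$\|y\|\le C(\|x\|+\|u\|).\tag{2.2}$$

If $u$ is bounded, $y$ is continuous in $H$. We set

$$J_s^t(y,u)=\int_s^t\big(\langle My,y\rangle+\|u\|^2\big)\,dr,\qquad L_\tau v=\int_0^\tau e^{\sigma A}Bv(\sigma)\,d\sigma .$$

A function $v\in L^2(0,\tau;U)$ will be identified with the control $v(T-\cdot)$ on $]T-\tau,T[$.

Let $\mathcal X\subset H_{-1}$ be the linear space of all final states $y(T)$, with $(y,u)\in\mathcal T_s$ for some $s$. Let $\mathcal D=\bigcup_{h>0}e^{hA}H$, which is dense in $H$. By (2.1),

$$\mathcal X=\mathcal D+\operatorname{Ran}L_\tau\qquad\forall\tau\in\,]0,T].\tag{2.3}$$

**Definition 2.1** *A* final cost *is a nonnegative Hermitian quadratic form $\Phi$ on a subspace $D(\Phi)\subseteq\mathcal X$, extended by $+\infty$, such that for each $s$:*

**(a)** *the map $(y,u)\mapsto\Phi(y(T))$ is lower semicontinuous on $\mathcal T_s$;*

**(b)** *for each $x\in H$ there is a control $u$ with $y(T;s,x,u)\in D(\Phi)$.*

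We write $\Phi(\cdot,\cdot)$ for the associated sesquilinear form. Condition (a) is equivalent to weak lower semicontinuity. It is also equivalent to the completeness of $\{(y,u)\in\mathcal T_s:y(T)\in D(\Phi)\}$ for the squared norm $\|y\|^2+\|u\|^2+\Phi(y(T))$ ([10], Chapter VI; [14]).

**Lemma 2.2** *Let $\Phi$ be a final cost. For each $s<T$ and $x\in H$, the problem*

$$\min\{J_s^T(y,u)+\Phi(y(T)):\ y=y(\cdot;s,x,u)\}$$

*has a unique optimal pair. The minimum equals $\langle P^\Phi(s)x,x\rangle$, where $P^\Phi:[0,T[\,\to\Sigma^+(H)$ is locally bounded. If $y=y(\cdot;s,x,u)$, $s<t<T$ and $y(t)\in H$, then*

$$\langle P^\Phi(s)x,x\rangle\le J_s^t(y,u)+\langle P^\Phi(t)y(t),y(t)\rangle ,\tag{2.4}$$

*with equality for the optimal pair.*

**Proof.** The cost is weakly lower semicontinuous in $(x,u)$, and it is coercive and strictly convex in $u$. Hence the minimum is attained at a unique control, and it is a lower semicontinuous quadratic form of $x$. This form is finite by (b), and therefore bounded. We get (2.4) and its equality case by concatenating and restricting controls. Local boundedness follows from (2.4) with $u=0$. □

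The translation argument in the next lemma is familiar from the study of reachable spaces (see [7]).

**Lemma 2.3** *Each $(y,u)\in\mathcal T_s$ is the limit in $\mathcal T_s$, as $h\to0^+$, of pairs $(y_h,u_h)$ such that $y_h(t)=e^{(t+h-T)A}y(T)$ for $t\ge T-h$.*

**Proof.** Extend $u$ by zero beyond $T$, and extend $y$ by (2.1). Since $y(t)\in H$ for some $t<T$, the extension is locally square integrable in $H$. Now take $(y_h,u_h)=(y,u)(\cdot+h)$. □

## 3 The Riccati equation

**Definition 3.1** *A* solution *is a map $P:[0,T[\,\to\Sigma^+(H)$ such that $\Lambda^\vartheta P$ is strongly continuous with values in $\mathcal L(H)$ and, for all $x,z\in D(A)$,*

$$\frac{d}{dt}\langle Px,z\rangle+\langle PAx,z\rangle+\langle Px,Az\rangle+\langle Mx,z\rangle=\langle B^*Px,B^*Pz\rangle .\tag{3.1}$$

No bound is required near $T$. We begin with the usual completion of squares.

**Lemma 3.2** *Let $P$ be a solution and $(y,u)\in\mathcal T_s$. If $s\le t_1<t_2<T$ and $y(t_1),y(t_2)\in H$, then*

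$$\Big[\langle Py,y\rangle\Big]_{t_1}^{t_2}+J_{t_1}^{t_2}(y,u)=\int_{t_1}^{t_2}\|u+B^*Py\|^2\,dt.\tag{3.2}$$

**Proof.** The function $w=e^{hA}y$ belongs to $H^1(s,T;D(A))$ and solves $w'=Aw+e^{hA}Bu$. By (3.1),

$$\frac d{dt}\langle Pw,w\rangle=\|B^*Pw\|^2-\langle Mw,w\rangle+2\operatorname{Re}\langle u,B^*e^{hA^*}Pw\rangle .$$

We integrate and let $h\to0$. Since $\Lambda^\vartheta P$ is locally bounded, both $B^*Pw$ and $B^*e^{hA^*}Pw$ tend to $B^*Py$ in $L^2(t_1,t_2;U)$. □

**Proposition 3.3** *If $\Phi$ is a final cost, then $P=P^\Phi$ is a solution. Setting $m(s)=\sup_{[s,(s+T)/2]}\|P\|$, we have*

$$\|\Lambda^\sigma P(s)\|\le C_\sigma(1+m(s))(T-s)^{-\sigma},\qquad0\le\sigma<1.\tag{3.3}$$

*For each $x$, the modulus of continuity of $\Lambda^\vartheta P(\cdot)x$ on $[0,T']$, $T'<T$, depends on $P$ only through $\sup_{[0,T']}m$.*

**Proof.** Let $(y,u)$ be optimal for $(s,x)$, and let $t\in\,]s,T[$ be such that $y(t)\in H$. Put $q=P(t)y(t)$. The difference between the two sides of (2.4) is a nonnegative quadratic form in the initial state and the control, and it vanishes at $(x,u)$. So its first variation vanishes there. Varying the initial state, and then the control by bounded functions, we find

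$$P(s)x=e^{(t-s)A^*}q+\int_s^te^{(r-s)A^*}My(r)\,dr,\tag{3.4}$$

$$u(r)=-B^*e^{(t-r)A^*}q-\int_r^tB^*e^{(r'-r)A^*}My(r')\,dr'\quad\text{a.e. in }]s,t[.\tag{3.5}$$

Consider (2.1), (3.5) as a linear system for $(y,u)$. Its integral operators have norm at most $C(t-s)^{1-\gamma}$ in two spaces: $L^1(s,t)$, and the space of continuous functions on $[s,t[$ with finite norm $\sup_r(t-r)^\gamma\|\cdot\|$. Thus they are contractions in both when $t-s\le\delta$, with $\delta$ independent of $\Phi$.

Set $\ell=\min\{\delta,(T-s)/2\}$, and choose $t\in\,]s+\ell/2,s+\ell[$ with $y(t)\in H$. Then

$$\|q\|^2\le\|P(t)\|\,\langle P(t)y(t),y(t)\rangle\le m(s)^2\|x\|^2 .$$

The fixed points in the two spaces coincide. Hence $y$ and $u$ are continuous in $[s,t[$, and

$$\|y(r)\|+\|u(r)\|\le C(1+m(s))(t-r)^{-\gamma}\|x\| .$$

Inserting this in (3.4) gives (3.3). Comparing (3.4) with (3.5) gives $u(s)=-B^*P(s)x$.

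Next let $0\le s<s+h\le T'$, with $h\le\ell/4$. On $[s,s+h]$ both $y$ and $u$ are bounded by $C\|x\|$, so that

$$\|y(s+h)-e^{hA}x\|\le Ch^{1-\gamma}\|x\| .$$

We use (3.4) with $t=s+h$, together with (3.3) for some $\sigma\in\,]\vartheta,1[$. The result is

$$\|\Lambda^\vartheta(P(s)-P(s+h))x\|\le C\big(h^{\sigma-\vartheta}\|x\|+\|e^{hA}x-x\|\big),$$

which proves the continuity statement. Finally, for $x,z\in D(A)$, (3.4) yields

$$\begin{aligned}\langle P(s)x,z\rangle={}&\langle P(s+h)e^{hA}x,e^{hA}z\rangle+\int_s^{s+h}\langle My(r),e^{(r-s)A}z\rangle\,dr\\&+\int_s^{s+h}\langle u(r),B^*e^{(s+h-r)A^*}P(s+h)e^{hA}z\rangle\,dr .\end{aligned}$$

Letting $h\to0$ in the difference quotient, we obtain (3.1) for the right derivative. This derivative is continuous, so (3.1) holds. □

We can now describe all solutions.

**Theorem 3.4** *Assume* (H1), (H2). *The map $\Phi\mapsto P^\Phi$ is a bijection from the set of final costs onto the set of solutions, and $\Phi_1\le\Phi_2$ if and only if $P^{\Phi_1}\le P^{\Phi_2}$. The inverse map is given by*

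$$\Phi(y(T))=\lim_{t\to T,\ y(t)\in H}\langle P(t)y(t),y(t)\rangle ,\qquad(y,u)\in\mathcal T_s.\tag{3.6}$$

*The optimal pairs for $\Phi$ satisfy $u=-B^*P^\Phi y$.*

**Proof.** Let $P$ be a solution and $(y,u)\in\mathcal T_s$. By (3.2), the function

$$\psi(t)=\langle P(t)y(t),y(t)\rangle+J_s^t(y,u)$$

is nondecreasing on the set, of full measure, where $y(t)\in H$. So the limit in (3.6) exists in $[0,+\infty]$; we call it $\varphi(y,u)$. It is a quadratic form, and it depends only on the restriction of the pair to a neighbourhood of $T$.

The sum $\varphi+J_s^T$ is the supremum of the averages of $\psi$ over compact subintervals of $[s,T[$. These averages are continuous on $\mathcal T_s$, so $\varphi$ is lower semicontinuous.

If $y(T)=0$, the states $y_h$ of Lemma 2.3 vanish near $T$, and semicontinuity gives $\varphi(y,u)=0$. By the triangle inequality for $\varphi^{1/2}$, it follows that $\varphi(y,u)$ depends only on $y(T)$. Thus (3.6) defines a form $\Phi$ satisfying (a). For $y(s)=x\in H$, (3.2) becomes

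$$J_s^T(y,u)+\Phi(y(T))=\langle P(s)x,x\rangle+\int_s^T\|u+B^*Py\|^2dt.\tag{3.7}$$

Equation (2.1) with $u=-B^*Py$ is a weakly singular Volterra equation, and it has a unique continuous solution in $[s,T[$. By (3.2), this solution satisfies $J_s^t(y,u)\le\langle P(s)x,x\rangle$ for all $t<T$. Hence $(y,u)\in\mathcal T_s$. Now (3.7) proves (b), the equality $P=P^\Phi$, and the feedback formula.

Conversely, let $\Phi$ be a final cost and let $\varphi$ be the limit associated with $P=P^\Phi$. Take $(y,u)\in\mathcal T_s$; increasing $s$, we may assume $y(s)\in H$. From

$$\langle P(t)y(t),y(t)\rangle\le J_t^T(y,u)+\Phi(y(T))$$

we get $\varphi(y,u)\le\Phi(y(T))$.

Suppose that $\varphi(y,u)<\infty$. For $t$ with $y(t)\in H$, let $(y^t,u^t)$ coincide with $(y,u)$ up to time $t$ and be optimal afterwards. The controls $u^t$ are bounded in $L^2$ as $t\to T$, so $(y^t,u^t)\rightharpoonup(y,u)$. By (a),

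$$\Phi(y(T))\le\liminf_{t\to T}\Phi(y^t(T))\le\lim_{t\to T}\langle P(t)y(t),y(t)\rangle=\varphi(y,u).$$

This proves (3.6), and hence injectivity. Both the map and its inverse are clearly monotone. □

## 4 The final datum

Fix $G\in\Sigma^+(H)$. We say that a solution *has datum* $G$ if $P(t)\to G$ weakly as $t\to T$.

**Lemma 4.1** *$P^\Phi$ has datum $G$ if and only if $\Phi(a)=\langle Ga,a\rangle$ for all $a\in\mathcal D$. In this case the convergence is strong and (1.3) holds.*

**Proof.** Under either condition $P=P^\Phi$ is bounded on $[0,T[$. In the first case this follows from the uniform boundedness principle. In the second, the null control gives

$$P(T-\tau)\le R(\tau):=e^{\tau A^*}Ge^{\tau A}+\int_0^\tau e^{\sigma A^*}Me^{\sigma A}d\sigma .\tag{4.1}$$

Each $a\in\mathcal D$ is the endpoint of an uncontrolled trajectory which is continuous in $H$. So (3.6) gives $\Phi(a)=\lim\langle P(t)a,a\rangle$, and the equivalence follows by density. The nonnegative operators $R(\tau)-P(T-\tau)$ tend to zero weakly, hence strongly. Estimate (1.3) follows from (3.3). □

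Let $\mathcal O$ be the space of all $\phi\in H$ such that $B^*e^{\cdot A^*}\phi\in L^2(0,T;U)$. For $\phi\in\mathcal O$ and $\xi=a+L_\tau v$, with $a\in\mathcal D$, we put

$$[\xi,\phi]=\lim_{h\to0}\langle e^{hA}\xi,\phi\rangle=\langle a,\phi\rangle+\int_0^\tau\langle v(\sigma),B^*e^{\sigma A^*}\phi\rangle\,d\sigma .$$

The limit exists by the continuity of translations in $L^2$. The bracket is the scalar product when $\xi\in H$, and the duality pairing when $\phi\in D(A^*)$. By (2.1), $[y(T),\phi]$ is continuous on $\mathcal T_s$. We define

$$Z_G=\{z\in H:G^{1/2}z\in\mathcal O\},\qquad\Phi_G(\xi)=\sup_{z\in Z_G}\big\{2\operatorname{Re}[\xi,G^{1/2}z]-\|z\|^2\big\}.$$

The space $Z_G$ is the domain of the adjoint of $G^{1/2}L_T$. So it is dense exactly when that operator is closable.

We have $\Phi_G(\xi)<\infty$ if and only if there is $w\in\overline{Z_G}$ with $[\xi,G^{1/2}z]=\langle w,z\rangle$ for all $z\in Z_G$. In that case $\Phi_G(\xi)=\|w\|^2$. In particular, if $\Pi$ is the orthogonal projection onto $\overline{Z_G}$,

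$$\Phi_G(\xi)=\langle G_r\xi,\xi\rangle\quad\forall\xi\in\mathcal X\cap H,\qquad\text{where }G_r=G^{1/2}\Pi G^{1/2}\le G.$$

It follows that $\Phi_G$ is a final cost, and we set $P_G=P^{\Phi_G}$. This construction is an instance of Simon's regular part of a form [14].

Fix a dense subspace $U_0\subseteq U$, and let $\mathcal U_0=C_0^\infty(]s,T[)\otimes U_0$.

**Lemma 4.2** *Let $y=y(\cdot;s,x,u)$, with $\Phi_G(y(T))<\infty$. There are controls $u_k\in\mathcal U_0$, tending to $u$ in $L^2$, such that the final states $\xi_k=y(T;s,x,u_k)$ lie in $\mathcal D$ and $G^{1/2}\xi_k$ converges to a vector $w$ with $\|w\|^2=\Phi_G(y(T))$.*

**Proof.** Let $S$ be the restriction of $G^{1/2}L_{T-s}$ to $\mathcal U_0$. Then $D(S^*)=Z_G$ and $S^*z=B^*e^{\cdot A^*}G^{1/2}z$. Let $w$ be the vector associated above with $y(T)$. We have

$$\langle w-G^{1/2}e^{(T-s)A}x,z\rangle=\langle u,S^*z\rangle\qquad\forall z\in D(S^*).$$

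This means that $(u,\,w-G^{1/2}e^{(T-s)A}x)$ lies in the closure of the graph of $S$. □

**Theorem 4.3** *Assume* (H1), (H2). *Then:*

**(i)** *$\langle P_G(s)x,x\rangle$ is the infimum of (1.1) over the controls for which $y(T)\in H$, and $P_G$ has datum $G_r$.*

**(ii)** *A solution with datum $G$ exists if and only if $Z_G$ is dense in $H$.*

**(iii)** *If $Z_G$ is dense, the solutions with datum $G$ are the $P^\Phi$ such that $\Phi=\Phi_G$ on $D(\Phi_G)$. The largest of them is $P_G$.*

**Proof.** Part (i) follows from the inequality $G_r\le G$ and from Lemmas 4.1 and 4.2. If $Z_G$ is dense, then $G_r=G$. So every final cost extending $\Phi_G$ gives a solution with datum $G$.

Conversely, let $P^\Phi$ have datum $G$, let $\xi\in D(\Phi_G)$, and take $\xi_k$ as in Lemma 4.2. By (a) and Lemma 4.1,

$$\Phi(\xi-\xi_k)\le\liminf_j\|G^{1/2}(\xi_j-\xi_k)\|^2\to0 .$$

Hence $\Phi(\xi)=\lim\Phi(\xi_k)=\Phi_G(\xi)$. So $\Phi$ extends $\Phi_G$, and in particular $\Phi\le\Phi_G$.

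On $\mathcal D$ this gives $G=G_r$, that is, $\operatorname{Ran}G^{1/2}\subseteq\overline{Z_G}$. Since $\ker G\subseteq Z_G$, the space $Z_G$ is dense. □

If $Z_G=H$, then $D(\Phi_G)=\mathcal X$ and there is no proper extension. In the other case the extensions are so numerous that they approximate every smaller final cost.

**Theorem 4.4** *Assume* (H1), (H2), *and let $Z_G$ be dense and different from $H$. For every solution $Q\le P_G$ there are solutions $P_k$ with datum $G$ such that $P_k\to Q$ strongly, uniformly on compact subsets of $[0,T[$. If $A$ has compact resolvent, the same holds in the norm of $\mathcal L(H)$.*

**Proof.** Write $Q=P^\Psi$, so that $\Psi\le\Phi_G$. Choose dense sequences $\{t_j\}\subset[0,T[$ and $\{x_i\}\subset H$. Fix $k$ and set $\tau_k=T-\max_{j\le k}t_j$.

Let $\mathcal F\subset D(\Psi)$ be the span of the final states of the $\Psi$-optimal pairs starting from $(t_j,x_i)$, $i,j\le k$. Endow it with a Euclidean norm $|\cdot|$. We choose a linear map $E:\mathcal F\to L^2(0,\tau_k;U)$ such that

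$$L_{\tau_k}Ef\in D(\Phi_G)+\mathcal F\quad\Longrightarrow\quad f=0.\tag{4.2}$$

Such a map exists for the following reason. The space $\{v:L_{\tau_k}v\in D(\Phi_G)\}$ is the domain of the adjoint of the closed, densely defined, unbounded operator $z\mapsto B^*e^{\cdot A^*}G^{1/2}z$. It is therefore dense and proper. By the open mapping theorem, the domain of a closed operator is closed whenever it has finite codimension. So this space has infinite codimension.

For $\eta>0$ put $f_\eta=f+\eta L_{\tau_k}Ef$, and define

$$\Phi_\eta(a+f_\eta)=\Psi(a+f)+(\Phi_G-\Psi)(a)+\eta|f|^2,\qquad a\in D(\Phi_G),\ f\in\mathcal F.\tag{4.3}$$

By (4.2) the definition is unambiguous. The form $\Phi_\eta$ is nonnegative and extends $\Phi_G$ by finitely many dimensions. A normed space having a complete subspace of finite codimension is complete, so $\Phi_\eta$ is a final cost. By Theorem 4.3, $P^{\Phi_\eta}$ has datum $G$ and $P^{\Phi_\eta}\le P_G$.

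Take the $\Psi$-optimal control for $(t_j,x_i)$, with final state $f$, and add $\eta Ef$ to it. The final state becomes $f_\eta$, and $\Phi_\eta(f_\eta)=\Psi(f)+\eta|f|^2$. Hence

$$\langle P^{\Phi_\eta}(t_j)x_i,x_i\rangle\le\langle Q(t_j)x_i,x_i\rangle+C_k\eta\qquad(i,j\le k,\ \eta\le1).$$

Next let $t\le T-\tau_k$ and $\|x\|=1$. Take the $\Phi_\eta$-optimal control for $(t,x)$, with final state $a+f_\eta$. Its cost is at most $\sup\|P_G\|$, so $\eta|f|^2\le C$.

Subtract $\eta Ef$ from this control. By (2.2), the integral cost changes by at most $C_k\eta^{1/2}$. The final state becomes $a+f$, and $\Psi(a+f)\le\Phi_\eta(a+f_\eta)$. Therefore

$$Q(t)\le P^{\Phi_\eta}(t)+C_k\eta^{1/2}I .$$

We choose $\eta$ so that both errors are at most $1/k$, and set $P_k=P^{\Phi_\eta}$. For fixed $j$ and $k\ge j$, the operators $P_k(t_j)-Q(t_j)+k^{-1}I$ are nonnegative and uniformly bounded. Their quadratic forms tend to zero on a dense set, so they tend to zero strongly. The equicontinuity in Proposition 3.3 now gives the first assertion.

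If $A$ has compact resolvent, then by (3.3) the operators $P_k(t)-Q(t)$, $t\le T'$, map the unit ball into a single compact set. They tend to zero uniformly on that set. Thus $\|P_k(t)-Q(t)\|^2=\|(P_k(t)-Q(t))^2\|\to0$, uniformly for $t\le T'$. □

## 5 The uniqueness class

In this section we add two assumptions.

**(H3)** $A=A^*\le0$, and $\gamma>1/2$.

**(H4)** $G\in\Sigma^+(H)$ is coercive and maps $D(A)$ onto $D(A)$.

By the closed graph theorem, $G$ is then an isomorphism of $D(A)$. We have $Z_G\supseteq G^{1/2}D(A)$, so $Z_G$ is dense. If $\Phi_G(\xi)<\infty$, then $|[\xi,\phi]|\le C\|\phi\|$ on $D(A)$, so $\xi\in H$. Hence $D(\Phi_G)=\mathcal X\cap H$.

We write $x_\tau=e^{\tau A}x$ and $\rho(\tau)=\tau\log(1/\tau)$, and we note that

$$|[L_\tau v,\phi]|\le C\tau^{1/2}\|v\|\,\|\phi\|_{D(A)}.\tag{5.1}$$

For $x\in D(A)$, the choice $z=G^{1/2}x$ in the definition of $\Phi_G$ gives

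$$\|v\|^2+\Phi_G(x_\tau+L_\tau v)\ge\|v\|^2-C\tau^{1/2}\|v\|+\langle Gx,x\rangle-C\tau\ge\langle Gx,x\rangle-C\tau .$$

Together with (4.1), this shows that $P_G\in\mathcal S_\omega$ for every modulus $\omega$.

To show that the other solutions attain $G$ slowly, we must reproduce, in a short time $\tau$, the effect of a control which acts for a longer time. The next lemma does this. It is related to the approximation of monomials by polynomials of lower degree [13].

**Lemma 5.1** *Let $N\ge2$ be an integer and $0<\tau\le\sigma$. There is a step function $\nu$ on $]0,\tau[$ such that, with an absolute constant $C$,*

$$\|\nu\|_{L^2}\le C\,7^N\tau^{-1/2},\qquad\Big|e^{-\sigma\lambda}-\int_0^\tau\nu(r)e^{-r\lambda}dr\Big|\le\frac C{1+N\tau\lambda}\quad\forall\lambda\ge0 .$$

**Proof.** Put $h=\tau/N$, $b=\sigma/h\ge2$, and $f(w)=-w^b\log w$ on $[0,1]$. For $w=e^{-l}$ we have

$$|f'(w)|\le e^{-(b-1)l}(bl+1),\qquad w(1-w)|f''(w)|\le l\,e^{-(b-1)l}(b^2l+2b),$$

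and both bounds are uniform in $b\ge2$ and $l\ge0$. So the even periodic function $\theta\mapsto f(\cos^2(\theta/2))$ has a second derivative bounded independently of $b$.

By Jackson's theorem ([6], Chapter 7), there is a polynomial $q$ of degree at most $N$ with $|f-q|\le CN^{-2}$ on $[0,1]$. Subtracting $q(1)$, we may assume that $q(w)=(1-w)p(w)$, where $p(w)=\sum_{j<N}p_jw^j$. Since $0\le f\le1-w$, we get $|p|\le C$ on $[0,1-N^{-2}]$.

By Bernstein's inequality ([6], Chapter 4), a polynomial of degree at most $N$ which is bounded by $1$ on $[-1,1]$ is bounded at any $\zeta\in\mathbb C$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^N$. After affine changes of variable, this gives first $|p|\le C$ on $[0,1]$, and then $|p|\le C(3+\sqrt{10})^N$ on the unit circle. Hence $|p_j|\le C(3+\sqrt{10})^N$.

Set $\nu=p_j/h$ on $]jh,(j+1)h[$. The bound on $\|\nu\|_{L^2}$ follows, since $3+\sqrt{10}<7$. For $\lambda>0$ and $w=e^{-h\lambda}$,

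$$e^{-\sigma\lambda}=\frac{f(w)}{h\lambda},\qquad\int_0^\tau\nu(r)e^{-r\lambda}dr=\frac{q(w)}{h\lambda}=p(w)\,\frac{1-w}{h\lambda}.$$

So the difference is bounded both by $C$ and by $C/(N^2h\lambda)=C/(N\tau\lambda)$. □

For $v\in L^2(0,T;U)$ and $\rho>0$, we set

$$\mu_v(\rho)=\int_0^T(\rho+\sigma)^{-\gamma}\|v(\sigma)\|\,d\sigma .$$

The kernel $\rho^{\gamma-1}(\rho+\sigma)^{-\gamma}$ is homogeneous of degree $-1$, and $\int_0^\infty(1+\sigma)^{-\gamma}\sigma^{-1/2}d\sigma<\infty$. So it defines a bounded operator on $L^2(0,\infty)$ ([9], Theorem 319). From this and from the Cauchy–Schwarz inequality we obtain

$$\int_0^\infty\rho^{2\gamma-2}\mu_v(\rho)^2\,d\rho<\infty,\qquad\mu_v(\rho)^2\le C\rho^{1-2\gamma}.\tag{5.2}$$

**Lemma 5.2** *Let $\xi\in\mathcal X$. For small $\tau$ there are $v_\tau\in L^2(0,\tau;U)$ such that $\xi-L_\tau v_\tau\in H$ and*

$$\|v_\tau\|^2+\|\xi-L_\tau v_\tau\|^2\le k(\tau),$$

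*where $k$ is continuous and satisfies*

$$1\le k(\tau)\le C\tau^{1-2\gamma},\qquad\int_0\rho(\tau)^{2\gamma-1}k(\tau)\,\frac{d\tau}\tau<\infty .$$

**Proof.** Write $\xi=a+L_Tv$, with $a\in\mathcal D$, and let $N$ be the integer part of $\frac{2\gamma-1}{10}\log(1/\tau)$. For $\sigma\in[\tau,N\tau]$, let $\nu_\sigma$ be given by Lemma 5.1.

For $R\ge1$ the spectral projections of $-A$ satisfy

$$\|\mathbf 1_{[0,R]}(-A)B\|\le e\,\|e^{A/R}B\|\le CR^\gamma .$$

Splitting the spectrum at the points $2^j/(N\tau)$, $j\ge0$, we deduce

$$\Big\|e^{\sigma A}B-\int_0^\tau\nu_\sigma(r)e^{rA}B\,dr\Big\|\le C\sum_{j\ge0}2^{-j}\Big(\frac{2^j}{N\tau}\Big)^\gamma\le C(N\tau)^{-\gamma}.\tag{5.3}$$

Since $e^{\sigma A}B$ is norm continuous on $[\tau,N\tau]$, we may take $\nu_\sigma$ piecewise constant in $\sigma$ and keep (5.3). Define

$$v_\tau(r)=v(r)+\int_\tau^{N\tau}\nu_\sigma(r)v(\sigma)\,d\sigma,\qquad0<r<\tau .$$

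Then $\|v_\tau\|\le C\,7^NN^{1/2}\le C\,8^N$. By the choice of $N$, this gives $\|v_\tau\|^2\le C\tau^{1/2-\gamma}$.

Using (5.3) for $\sigma\le N\tau$ and (H2) for $\sigma>N\tau$, we find

$$\|\xi-L_\tau v_\tau\|\le\|a\|+C\mu_v(N\tau)\le C+C\mu_v(\rho(\tau)).$$

We take $k(\tau)=C(\tau^{1/2-\gamma}+\mu_v(\rho(\tau))^2)$. The conclusion follows from (5.2), because $\rho'(\tau)/\rho(\tau)\sim1/\tau$. □

**Theorem 5.3** *Assume* (H1)–(H4), *and let $\omega$ be a modulus such that*

$$\int_0\frac{(\tau\log(1/\tau))^{2\gamma-1}}{\omega(\tau)}\,\frac{d\tau}\tau=+\infty .$$

*Then $\mathcal S_\omega=\{P_G\}$.*

**Proof.** Let $P=P^\Phi$ be a solution with datum $G$, different from $P_G$. By Theorem 4.3 there is $\xi\in D(\Phi)\setminus H$.

On $\mathcal X\cap H$ we have $|\Phi(\xi,a)|\le C\|a\|$. So $\Phi(\xi,a)=\langle\zeta,Ga\rangle$ for some $\zeta\in H$. Since $\xi\ne\zeta$ in $H_{-1}$, we can choose $x\in D(A)$ with

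$$\langle\zeta,Gx\rangle-[\xi,Gx]=-1 .$$

Take $v_\tau$ and $k$ from Lemma 5.2, and put $a_\tau=\xi-L_\tau v_\tau\in\mathcal X\cap H$. Then

$$\Phi(L_\tau v_\tau)\le2\Phi(\xi)+2\Phi(a_\tau)\le Ck(\tau).$$

Moreover,

$$\Phi(L_\tau v_\tau,x_\tau)=\langle\zeta-a_\tau,Gx_\tau\rangle=\langle\zeta,Gx_\tau\rangle-[\xi,Gx_\tau]+[L_\tau v_\tau,Gx_\tau]\longrightarrow-1 .$$

Here we used that $Gx_\tau\to Gx$ in $D(A)$, together with (5.1) and $\tau k(\tau)\to0$.

Now start from $(T-\tau,x)$ with the control $\lambda v_\tau$, $\lambda>0$. By (2.2), its integral cost is at most $C\tau+C\lambda^2k(\tau)$. So for small $\tau$,

$$\langle P(T-\tau)x,x\rangle\le\langle Gx,x\rangle+C\tau-\lambda+C\lambda^2k(\tau).$$

Minimizing in $\lambda$, and using $\tau k(\tau)\to0$ again, we arrive at

$$\langle(G-P(T-\tau))x,x\rangle\ge c/k(\tau).$$

If $P$ belonged to $\mathcal S_\omega$, we would have $1/\omega\le Ck$ near $0$. By Lemma 5.2 the integral in the statement would then converge. □

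## 6 The Dirichlet problem and the mixed problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary. Problem (1.4) corresponds to

$$H=L^2(\Omega),\qquad U=L^2(\partial\Omega),\qquad A=\Delta\ \text{ on }H^2\cap H_0^1,\qquad B^*\phi=-\partial_\nu\phi .$$

We denote points of $\Omega$ by $X$ and points of $\partial\Omega$ by $X'$. We set $d(X)=\operatorname{dist}(X,\partial\Omega)$ and $\Omega_r=\{d>r\}$.

The operator $e^{\sigma A}B$ has as its kernel the inward normal derivative $K(\sigma,X,X')$ of the Dirichlet heat kernel. The two-sided estimates of [17], [15] give, for $0<\sigma\le T$,

$$\frac{d(X)}{C\sigma^{1+n/2}}\,e^{-C|X-X'|^2/\sigma}\le K(\sigma,X,X')\le\frac{C\,d(X)}{\sigma^{1+n/2}}\,e^{-|X-X'|^2/(C\sigma)}.\tag{6.1}$$

Hence $\int_\Omega K\,dX\le C\sigma^{-1/2}$, and $\int_{\partial\Omega}K\,dX'\le C\sigma^{-1}e^{-r^2/(C\sigma)}$ for $X\in\Omega_r$. By Schur's test there is $C_0$ such that, for $r\ge0$,

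$$\|\mathbf 1_{\Omega_r}e^{\sigma A}B\|\le C\sigma^{-3/4}e^{-r^2/(C_0\sigma)}\le C(r^2+\sigma)^{-3/4}.\tag{6.2}$$

In particular (H2) and (H3) hold with $\gamma=3/4$.

Each $\xi\in\mathcal X$, restricted to $C_0^\infty(\Omega)$, is a locally square integrable function. By (2.3), (6.2) and (5.2),

$$\int_0\|\xi\|_{L^2(\Omega_r)}^2\,dr<\infty .\tag{6.3}$$

Put $r(\tau)=(C_0\rho(\tau))^{1/2}$. For $\sigma\le\tau<1/e$ we have $e^{-\rho(\tau)/\sigma}\le\sigma$. So (6.2) also yields, for small $\tau$,

$$\|L_\tau v\|_{L^2(\Omega_{r(\tau)})}\le C\|v\|.\tag{6.4}$$

**Lemma 6.1** *Let $\omega$ be a modulus for which the integral in (1.6) converges. Let $\mathcal F\subset\mathcal X$ be finite dimensional, and let $\tau_0\in\,]0,T]$. There is a linear map $E:\mathcal F\to L^2(0,\tau_0;U)$ with the following properties:*

**(i)** *$L_{\tau_0}Ef\in H+\mathcal F$ only if $f=0$;*

**(ii)** *for each $\eta>0$ there are $c,\tau_1>0$ such that*

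$$\|f+\eta L_{\tau_0}Ef\|_{L^2(\Omega_{r(\tau)})}\ge c\,\omega(\tau)^{-1/2}|f|\qquad\forall f\in\mathcal F,\ \forall\tau<\tau_1 .$$

**Proof.** Let $f_1,\dots,f_l$ be a basis of $\mathcal F$. On a small interval $]0,r_0]$ define $W_\omega$ by $W_\omega(r(\tau))=1/\omega(\tau)$. Since $r'(\tau)$ is comparable with $\sqrt{\log(1/\tau)/\tau}$, the function $W_\omega$ is integrable. By (6.3), so is

$$W_0(r)=1+W_\omega(r)+\sum_i\|f_i\|_{L^2(\Omega_r)}^2 .$$

The function $W(r)=W_0(r)\big(\int_0^rW_0\big)^{-1/2}$ is nonincreasing and integrable, and $W/W_0\to\infty$ as $r\to0$.

Choose points $X_1,\dots,X_l\in\partial\Omega$ and $\delta>0$ such that the balls $B(X_i,4\delta)$ are disjoint. For $\sigma<\min\{\tau_0,r_0^2\}$ set

$$(Ef_i)(\sigma,X')=\sigma^{-1/4}\,W(\sqrt\sigma/2)^{1/2}\,\mathbf 1_{B(X_i,2\delta)}(X'),$$

and set $Ef_i=0$ for larger $\sigma$. These controls are square integrable because $W$ is integrable.

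Let $\xi_i=L_{\tau_0}Ef_i$. Take $X\in B(X_i,\delta)$ with $r<d(X)<2r$, where $r$ is small. In the integral defining $\xi_i(X)$, keep only the region where $d(X)^2/2<\sigma<d(X)^2$ and $|X-X'|<2d(X)$. Then (6.1) gives

$$\xi_i(X)\ge c\,r^{-1/2}W(r)^{1/2}.$$

The set of these points $X$ has measure at least $cr$. For $j\ne i$, the function $\xi_j$ is bounded in $B(X_i,\delta)$, again by (6.1). Applying this with the index of the largest coordinate of $f$, we get, for small $r$ and all $f\in\mathcal F$,

$$\|L_{\tau_0}Ef\|_{L^2(\Omega_r)}\ge c\,|f|\,W(r)^{1/2},\qquad\text{while}\qquad\|f\|_{L^2(\Omega_r)}\le C|f|\,W_0(r)^{1/2}.$$

Both assertions follow, since $W/W_0\to\infty$ and $W_0\ge1+W_\omega$. □

We can now prove the main theorem.

**Theorem 6.2** *Consider problem (1.4) in a bounded connected $C^\infty$ domain of $\mathbb R^n$, $n\ge2$, with $U=L^2(\partial\Omega)$ and $M\in\Sigma^+(H)$. Let $G$ satisfy* (H4), *and let $\omega$ be a modulus.*

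**(i)** *If (1.6) holds, then $\mathcal S_\omega=\{P_G\}$.*

**(ii)** *If (1.6) fails, then every solution $Q\le P_G$ is the limit of a sequence in $\mathcal S_\omega$, in the norm of $\mathcal L(H)$ and uniformly on compact subsets of $[0,T[$. In particular, $\mathcal S_\omega$ is infinite.*

**Proof.** Part (i) is Theorem 5.3 with $\gamma=3/4$.

For (ii), we carry out the construction in the proof of Theorem 4.4, taking the map $E$ from Lemma 6.1. Condition (4.2) holds, because $D(\Phi_G)=\mathcal X\cap H$. It remains to show that $P^\Phi\in\mathcal S_\omega$ for each form $\Phi=\Phi_\eta$ given by (4.3). Constants may now depend on $\Phi$ and on $x$.

Let $x\in D(A)$. The upper bound in (1.5) follows from (4.1). For the lower bound, let $\tau$ be small, and let $v$ be any control with $\Phi(x_\tau+L_\tau v)<\infty$. We write

$$L_\tau v=a+f_\eta,\quad a\in\mathcal X\cap H,\ f\in\mathcal F,\qquad\mathcal E=\|v\|^2+\Phi(L_\tau v).$$

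Since $G$ is coercive,

$$\|a\|\le C\Phi(a)^{1/2}\le C(\mathcal E^{1/2}+|f|).$$

By Lemma 6.1 and (6.4),

$$c\,\omega(\tau)^{-1/2}|f|\le\|f_\eta\|_{L^2(\Omega_{r(\tau)})}\le C\|v\|+\|a\|\le C(\mathcal E^{1/2}+|f|).$$

As $\omega(\tau)\to0$, the last term can be absorbed, and we obtain $|f|\le C\omega(\tau)^{1/2}\mathcal E^{1/2}$.

Next we have

$$\Phi(L_\tau v,x_\tau)=[L_\tau v,Gx_\tau]-[f_\eta,Gx_\tau]+\Phi(f_\eta,x_\tau).$$

The vectors $Gx_\tau$ are bounded in $D(A)$. So by (5.1) the right-hand side has absolute value at most $C(\tau^{1/2}\|v\|+|f|)\le C\omega(\tau)^{1/2}\mathcal E^{1/2}$. Therefore

$$\|v\|^2+\Phi(x_\tau+L_\tau v)\ge\langle Gx_\tau,x_\tau\rangle-C\omega(\tau)^{1/2}\mathcal E^{1/2}+\mathcal E\ge\langle Gx,x\rangle-C\omega(\tau).$$

Taking the infimum over $v$ gives (1.5). Finally, the solutions $P_{\lambda G}$, $0\le\lambda\le1$, are distinct and lie below $P_G$. Hence $\mathcal S_\omega$ cannot be finite. □

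We turn to the mixed problem, under the assumptions of [2], Section 2. There $A$ is associated with an elliptic system having bounded measurable coefficients, and its form domain is $V=\{w\in H^1(\Omega):w|_{\Gamma_0}=0\}$. The control space is

$$U=H^{1/2}(\Gamma_0)\times[H_{00}^{1/2}(\Gamma_1)]^* .$$

We have $B=-AD$, where $D\in\mathcal L(U,H^1(\Omega))$ solves the stationary mixed problem.

**Proposition 6.3** *For the mixed problem,* (H2) *holds with $\gamma=3/4$, and Theorem 4.4 applies to every coercive $G$. If the form of $A$ is Hermitian and $G$ satisfies* (H4), *then (1.6) implies $\mathcal S_\omega=\{P_G\}$.*

**Proof.** Cutting off $w\in H^1(\Omega)$ at distance $\sqrt t$ from the boundary, we write $w=w_1+w_2$, with

$$\|w_1\|_V\le Ct^{-1/4}\|w\|_{H^1},\qquad\|w_2\|\le Ct^{1/4}\|w\|_{H^1}.$$

The operator $Ae^{tA}$ has norm $O(t^{-1/2})$ from $V$ to $H$, and $O(t^{-1})$ in $H$. Thus $\|Ae^{tA}w\|\le Ct^{-3/4}\|w\|_{H^1}$, which gives (H2).

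For coercive $G$, the space $Z_G$ contains $G^{-1/2}D(A^*)$ and so is dense. Suppose that $Z_G=H$. Then $\mathcal O=H$, and $L_T$ is bounded into $H$ by the closed graph theorem and duality.

Take $h=(h_0,0)$ with $h_0\ne0$, and put $w=Dh$. The constant control $h$ on $]0,\tau[$ has final state $g=w-e^{\tau A}w$, so $\|g\|\le C\tau^{1/2}$. Also,

$$\|e^{\tau A}w\|_V^2\le C\|Ae^{\tau A}w\|\,\|e^{\tau A}w\|\le C\tau^{-3/4}.$$

Since $g=h_0$ on $\Gamma_0$, the trace inequality gives

$$\|h_0\|_{L^2(\Gamma_0)}^2\le C\|g\|\,\|g\|_{H^1}\le C\tau^{1/8}\to0,$$

a contradiction. The last assertion is Theorem 5.3. □

**Remark 6.4** The proof shows that final states of the mixed problem need not lie in $L^2(\Omega)$. So the $C^0([0,T];L^2(\Omega))$ bound stated in [2], Theorem 2.1, cannot hold for all controls. We have not used it.

## 7 Γ-convergence

An approximation does not automatically select $P_G$. Let $P$ be any solution with datum $G$. On $[h,T[$, the translate $P(\cdot-h)$ is the optimal cost operator for the smoothing datum $P(T-h)$, by (3.2). These data tend strongly to $G$, and the translates tend to $P$.

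We show that the Robin approximation does select $P_G$, with no regularity assumption on $G$. For the cost $\|y(T)\|^2$ with a target, this penalization is studied in [5].

We return to (1.4), take any $G\in\Sigma^+(H)$, and replace the boundary condition by

$$\varepsilon\,\partial_\nu y+y=u\qquad\text{in }]s,T[\times\partial\Omega.\tag{7.1}$$

Fix $s$ and $x\in H$. We define two functionals on $L^2(s,T;H)\times L^2(s,T;U)$:

- $F_\varepsilon(y,u)$ is the cost (1.1) if $y$ is the variational Robin state with $y(s)=x$ and control $u$, and $+\infty$ otherwise;
- $F(y,u)=J_s^T(y,u)+\Phi_G(y(T))$ if $y=y(\cdot;s,x,u)$, and $+\infty$ otherwise.

We write $\min F_\varepsilon=\langle P_\varepsilon(s)x,x\rangle$.

**Theorem 7.1** *For every $G\in\Sigma^+(H)$, the functionals $F_\varepsilon$ Γ-converge sequentially to $F$ as $\varepsilon\to0^+$, in both the weak and the strong topology. The optimal pairs converge strongly, and $P_\varepsilon(s)\to P_G(s)$ strongly.*

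**Proof.** Let $y$ be the Robin state with control $u$, and let $w$ be its trace on $\partial\Omega$. For $\phi\in H^1(\Omega)$,

$$\frac d{dt}\langle y,\phi\rangle+\langle\nabla y,\nabla\phi\rangle=\varepsilon^{-1}\langle u-w,\phi\rangle_U.\tag{7.2}$$

Choosing $\phi\in D(A)$, we see that $y=y(\cdot;s,x,w)$. Moreover $y(T)\in H$, and the energy identity gives

$$2\operatorname{Re}\int_s^T\langle u-w,w\rangle\,dt\ge2\varepsilon\|\nabla y\|^2-\varepsilon\|x\|^2 .$$

Expanding $\|u\|^2=\|w+(u-w)\|^2$ and using $G_r\le G$, we obtain

$$F_\varepsilon(y,u)\ge F(y,w)+\|u-w\|^2+2\varepsilon\|\nabla y\|^2-\varepsilon\|x\|^2.\tag{7.3}$$

Suppose that $(y_\varepsilon,u_\varepsilon)\rightharpoonup(y,u)$ along a sequence on which $F_\varepsilon(y_\varepsilon,u_\varepsilon)$ is bounded. By (7.3), the traces $w_\varepsilon$ and the numbers $\varepsilon\|\nabla y_\varepsilon\|^2$ are bounded. Testing (7.2) with smooth functions, compactly supported in time, we get $u_\varepsilon-w_\varepsilon\rightharpoonup0$. The lower limit inequality then follows from (7.3) and the weak lower semicontinuity of $F$.

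For the recovery sequences we use Lemma 4.2, with $U_0=C^\infty(\partial\Omega)$, and a diagonal argument. It is then enough to find, for $u\in\mathcal U_0$, controls $u_\varepsilon\to u$ whose Robin states tend to $y=y(\cdot;s,x,u)$ in $C([s,T];H)$.

If $x\in D(A)$, then $y\in C([s,T];H^2(\Omega))$, and $y$ itself is the Robin state for $u_\varepsilon=u+\varepsilon\partial_\nu y$. The case $x\in H$ follows by approximation, because the Dirichlet and Robin semigroups are contractions. This proves the Γ-convergence, and also $\limsup\min F_\varepsilon\le\min F$.

Let $(\hat y,\hat u)$ minimize $F$. Since $F$ is quadratic, $F(y,w)\ge\min F+\|w-\hat u\|^2$. For the optimal pairs of $F_\varepsilon$, (7.3) therefore gives

$$\|w_\varepsilon-\hat u\|^2+\|u_\varepsilon-w_\varepsilon\|^2\le\min F_\varepsilon-\min F+\varepsilon\|x\|^2 ,$$

and the right-hand side must tend to zero. Hence the controls converge, and so do the states, by (2.2). Finally, the operators $P_\varepsilon(s)-P_G(s)+\varepsilon I$ are nonnegative and tend to zero weakly, hence strongly. □

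**Remark 7.2** By Theorem 4.3, the limit has datum $G_r$, which may differ from $G$. Take the final cost $|\int_\Omega y(T)\,dX|^2$; rank one examples of this kind go back to Flandoli (see [8], [12]). By (6.1) we have $B^*e^{\sigma A}1\ge c\sigma^{-1/2}$, so $1\notin\mathcal O$. It follows that $Z_G=\{1\}^\perp$ and $\Phi_G=0$. For this datum the Riccati equation of the Dirichlet problem has no solution, and the Robin problems Γ-converge to the problem without final cost.
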